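# The Price of Confidence in Noisy Binary Search with Monotonic Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy binary search, a learner flips coins sorted by unknown bias to find where the bias crosses a target $\tau$, up to a tolerance $\varepsilon$. With $n$ coins and error probability $\delta$, the optimal leading constant has been known only when $\ln(1/\delta)=o(\ln n)$. We determine it for all fixed $\tau,\varepsilon$ and every joint scaling of $n$ and $\delta\to0$, for the number of flips that suffices with probability $1-o(1)$. Unlike in the fixed-noise model, the costs of finding and verifying an answer do not add. For small $\varepsilon$ the complexity is
$$\frac{2\tau(1-\tau)}{\varepsilon^2}\,\frac{\ln(1/\delta)}{u^2},\qquad\text{where } u\in(0,1)\text{ solves}\quad\frac{(1-u)^3(3+u)}{3u^2}=\frac{\ln n}{\ln(1/\delta)} .$$
Our algorithm meets the same bound in expectation. For small $\varepsilon$, no strategy improves on that expectation by more than 5%.

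## 1. Introduction

Locating a threshold from noisy responses is a basic task in active learning. In the model of Karp & Kleinberg (2007), the response probability is only assumed to be monotone, so queries near the threshold may carry almost no information. The model covers dose finding and quantile estimation from one-bit feedback, and it serves as a subroutine in bandit algorithms (Lau & Scarlett, 2025; Luong et al., 2026).

When all biases equal $\frac12\pm\varepsilon$, the optimal expected number of flips is known with sharp constants. It is the sum of a search term in $\ln n$ and a verification term in $\ln(1/\delta)$ (Gu & Xu, 2023). For monotone biases, the best bound is that of Gretta & Price (2024):
$$\tfrac1C\Big(\ln n+O\big(\ln^{2/3}n\,\ln^{1/3}\tfrac1\delta+\ln\tfrac1\delta\big)\Big),$$
where $C$ is a channel capacity. This is sharp for $\delta\ge n^{-o(1)}$. For smaller $\delta$, including $\delta=1/n$, it leaves the constant open.

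The monotone problem has several correct answers, and they differ in how costly they are to verify. Searching longer can uncover a cheaper one. By monotonicity, the flips spent on searching also count towards verifying an answer that has not been found yet. The optimal constant comes from the interaction of these two effects.

**Contributions.** **(1)** We identify a characteristic time $T^\star(n,\delta)$ and prove that every correct strategy needs $(1-o(1))T^\star$ flips if it is to stop with probability $1-o(1)$. **(2)** We give an algorithm that attains $(1+o(1))T^\star$, both with probability $1-o(1)$ and in expectation. **(3)** We evaluate $T^\star$ explicitly for $\tau=\frac12$ and for small $\varepsilon$. In the latter case, we show that the minimax expected number of flips is at least $0.95\,T^\star$.

### 1.1 Problem Statement

**Monotone Coins.** Fix $\tau$ and $\varepsilon>0$ such that $\tau_\pm=\tau\pm\varepsilon$ lie in $(0,1)$. An instance consists of $n\ge2$ coins with unknown biases $p_1\le\dots\le p_n$. We set $p_0=0$ and $p_{n+1}=1$. An answer $i\in\{0,\dots,n\}$ is *correct* if $[p_i,p_{i+1}]$ meets $(\tau_-,\tau_+)$, that is, if $p_i<\tau_+$ and $p_{i+1}>\tau_-$.

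**Identification Strategy.** A possibly randomized strategy flips coins adaptively, stops after $N$ flips and returns an answer. It is *$\delta$-correct* if, on every instance, it returns an incorrect answer with probability at most $\delta$. We seek the smallest $T$ for which a $\delta$-correct strategy has $\sup_p\mathbb P_p(N>T)=o(1)$. Equivalently, the strategy has a hard budget $T$ and may abstain with probability $o(1)$.

**Notation.** Let $L=\ln(1/\delta)$. We write $\mathrm B_x(Y)=x^Y(1-x)^{1-Y}$ for the Bernoulli law and $d(x,x')$ for its Kullback–Leibler divergence. For $q\in[0,1]$, let $q^+=q$ and $q^-=1-q$.

## 2. Trading Search Against Verification

### 2.1 Characteristic Time

**Search Rate.** For $a\le b$, the mutual information of the binary channel with biases $a,b$ and input weight $q$ is
$$I(q;a,b)=(1-q)\,d(a,m)+q\,d(b,m),\qquad m=(1-q)a+qb .$$
We set $I=0$ for $a>b$. For $y,z\ge0$, define
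$$l(y)=\max\{x\in[\tau_-,\tau_+]:d(x,\tau_-)\le y\},\qquad r(z)=\min\{x\in[\tau_-,\tau_+]:d(x,\tau_+)\le z\},$$
and $F(q;y,z)=I(q;l(y),r(z))$.

The capacity is $C=\max_qF(q;0,0)$. The Chernoff information is $E_0=d(c_0,\tau_-)=d(c_0,\tau_+)$, where $c_0\in(\tau_-,\tau_+)$ equalizes the two divergences.

**Rate Function.** A *control* is a step function $q:(0,1]\to[0,1]$ with finitely many jumps, all at rational points. For $E>0$, let
$$y_q^\pm(s)=E\exp\Big(\int_s^1 q^\mp(v)\frac{dv}v\Big),\qquad R(E)=\sup_q\int_0^1F\big(q(s);y_q^-(s),y_q^+(s)\big)\,ds .$$
The characteristic time is
$$T^\star(n,\delta)=\inf\{T>0:\ T\,R(L/T)\ge\ln n\}.\tag{1}$$

**Interpretation.** The variable $s$ is the fraction of the budget that remains, and $q(s)$ is the share of current flips that fall to the right of the crossing. An answer needs evidence $L$ against each of $\tau_-$ and $\tau_+$. The quantity $y^\pm$ is the missing evidence per remaining flip.

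A coin with bias in the *window* $[l(y^-),r(y^+)]$ can therefore be verified in time. A hard instance shows only coins just outside the window. The search then advances at rate $F$, and each flip supplies evidence on one side only, so the window shrinks.

**Lemma 2.1.**

(a) *$R$ is nonincreasing, $R(0^+)=C$, and $R(E)>0$ if and only if $E<E_0$. Hence $T^\star=\Theta(\ln n+L)$. Moreover $T^\star\sim\ln n/C$ if $L=o(\ln n)$, and $T^\star\sim L/E_0$ if $\ln n=o(L)$.*

(b) *If $\tau=\frac12$, the control $q\equiv\frac12$ is optimal and*
$$R(E)=\int_0^1\psi\big(E/\sqrt s\big)\,ds,$$
*where $\psi(y)=d(l(y),\frac12)$ for $y<E_0$ and $\psi(y)=0$ otherwise.*

(c) *Fix $\tau$ and let $C_0=\varepsilon^2/(2\tau(1-\tau))$. Uniformly in $n$ and $\delta$,*
$$T^\star=(1+O(\varepsilon))\frac{L}{C_0u^2},\qquad\text{where } u\in(0,1)\text{ solves}\quad\frac{(1-u)^3(3+u)}{3u^2}=\frac{\ln n}L .$$

**Comparison with Fixed Noise.** Take $\tau=\frac12$, $\delta=1/n$ and $\varepsilon$ small, and count in units of $\ln n/C$. The fixed-noise problem costs $1.5$. Adding the two limiting expressions in (a) would predict $2$ for the monotone problem. Part (c) gives $5.07$.

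### 2.2 Lower Bounds

**Theorem 2.2.** *For every $\gamma\in(0,1)$ there exist $c,\delta_0>0$ such that, for all $n\ge2$ and $\delta\le\delta_0$, every $\delta$-correct strategy satisfies*
$$\sup_p\mathbb P_p\big(N>(1-\gamma)T^\star(n,\delta)\big)\ge c .$$

The hard instance in Theorem 2.2 is tailored to the way the strategy divides its flips between the two sides. A distribution over instances that ignores the strategy gives the following bounds on the expectation.

**Theorem 2.3.** *Consider any $\delta$-correct strategy.*

(a) *If $\delta\to0$ and $\ln n/L$ tends to $0$ or to $\infty$, then $\sup_p\mathbb E_pN\ge(1-o(1))T^\star$.*

(b) *For every $\tau$ and all sufficiently small $\varepsilon$, there is $\delta_0>0$ such that $\sup_p\mathbb E_pN\ge0.95\,T^\star$ for all $n\ge2$ and $\delta\le\delta_0$.*

## 3. From Search Queries to Certificates

**Real Queries.** Extend $p$ to $[0,n+1]$ by linear interpolation. The result is nondecreasing and $1$-Lipschitz. One flip of a randomly rounded coin yields a Bernoulli$(p(x))$ response, with coins $0$ and $n+1$ simulated. If $p(x)\in(\tau_-,\tau_+)$, then $\lfloor x\rfloor$ is correct.

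**Stopping Rule.** Before querying $x_t$, the strategy may place *bets* $\alpha_t,\beta_t\in[\tau_-,\tau_+]$. With responses $Y_t$, and summing over the queries that carry bets, let
$$Z^-(x)=\sum_{t:\,x_t\le x}\ln\frac{\mathrm B_{\alpha_t}(Y_t)}{\mathrm B_{\tau_-}(Y_t)},\qquad Z^+(x)=\sum_{t:\,x_t\ge x}\ln\frac{\mathrm B_{\beta_t}(Y_t)}{\mathrm B_{\tau_+}(Y_t)} .$$
A point $\hat x$ is *certified at level $\Lambda$* if $Z^+(x)\ge\Lambda$ for all $x\le\hat x$ and $Z^-(x)\ge\Lambda$ for all $x\ge\hat x$.

**Lemma 3.1.** *For any rule making a bounded number of queries, the probability that some $\hat x$ with $p(\hat x)\notin(\tau_-,\tau_+)$ is certified at level $\Lambda$ at the end is at most $2e^{-\Lambda}$.*

**Planning.** The definition of $R$ only considers coins at the edges of the window. A real instance may have more extreme coins, which speed up the search but supply less evidence. The next lemma shows that this never hurts a suitable plan. We write $K_j=K-j$.

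**Lemma 3.2.** *Let $E\in(0,E_0)$ and $\eta>0$. There exist arbitrarily large $K$ and $q_0,\dots,q_{K-2}\in[0,1]$ with the following property. If nonnegative numbers $g_j^\pm$ satisfy*
$$\sum_{i\le j}q_i^\pm g_i^\pm+K_{j+1}\,g_j^\pm\le KE\qquad(0\le j\le K-2)\tag{2}$$
*for both signs, then $\sum_jF(q_j;g_j^-,g_j^+)\ge K(R(E)-\eta)$.*

## 4. CreditSearch Algorithm

**Structure.** CreditSearch keeps a bracket $[A_j,B_j]$, estimates $a_j,b_j$ of $p(A_j),p(B_j)$, and a window $W_j=[l(y_j^-),r(y_j^+)]$. It stops searching as soon as an endpoint can be verified with the remaining budget.

**Algorithm 1** (CreditSearch).

*Input:* a budget $T$, exponents $0<E'<E<E_0$, a small $\eta>0$, and a plan from Lemma 3.2 with $K\ge\eta^{-6}$.

Set $M=\lfloor T/K\rfloor$, $\omega=\eta^5$, $[A_0,B_0]=[0,n+1]$, $(a_0,b_0)=(0,1)$ and $y_0^\pm=E$. For $j=0,1,\dots$:

1. **Confirm.** If $a_j$ or $b_j$ is within $\eta$ of some $w\in W_j$, let $\hat x$ be the corresponding endpoint. Query it $K_jM$ times with both bets equal to $w$. Return $\lfloor\hat x\rfloor$ if $\hat x$ is certified at level $E'T$, and abstain otherwise.
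2. **Credit.** Set $\alpha=\max(a_j,\tau_-)$, $\beta=\min(b_j,\tau_+)$ and
$$g_j^-=d(\alpha,\tau_-),\qquad g_j^+=d(\beta,\tau_+),\qquad K_{j+1}y_{j+1}^\pm=K_jy_j^\pm-q_j^\pm g_j^\pm .$$
Abstain if $j=K-2$ or $W_{j+1}=\emptyset$.
3. **Search.** Make $M$ queries with bets $\alpha,\beta$, using the sampling rule below.
4. **Locate.** Pick $c\in W_{j+1}$. Sort the distinct points among $A_j$, $B_j$ and the $M$ queries. Bisect this list, estimating each probed point from $\lceil\sqrt M\rceil$ fresh queries without bets, and keeping the estimates $a_j,b_j$ at its ends. This yields neighbors $A_{j+1}<B_{j+1}$ with estimates $a_{j+1}\le c<b_{j+1}$.

**Sampling Rule.** Let
$$\tilde a=(1-4\omega)a_j+2\omega,\qquad\tilde b=(1-4\omega)b_j+2\omega,\qquad\tilde m=(1-q_j)\tilde a+q_j\tilde b .$$
Let $\Delta_j=B_j-A_j$ and draw $U$ uniformly in $[0,\Delta_j]$. Start from the uniform density $f$ on $[A_j-U,\,A_j-U+2\Delta_j]$.

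At each step, take the $q_j$-quantile $z$ of $f$ and query its projection onto $[A_j,B_j]$. On response $Y$, multiply $f$ by $\mathrm B_{\tilde b}(Y)/\mathrm B_{\tilde m}(Y)$ to the left of $z$ and by $\mathrm B_{\tilde a}(Y)/\mathrm B_{\tilde m}(Y)$ to the right. The total mass remains $1$.

### 4.1 Upper Bound

**Theorem 4.1.** *For every $\gamma>0$ there is $\delta_0>0$ such that the following holds for all $n\ge2$ and $\delta\le\delta_0$. With suitable parameters, and restarted after each abstention, CreditSearch is $\delta$-correct and satisfies, on every instance,*
$$\mathbb P_p\big(N>(1+\gamma)T^\star\big)\le\gamma\qquad\text{and}\qquad\mathbb E_pN\le(1+\gamma)T^\star .$$

**Technical Difficulties.** A union bound over the answers would cost $\ln n$, which is of leading order. Monotonicity lets us avoid it in both the upper and the lower bound. The other obstacle is Lemma 3.2, since an instance could withhold evidence early on in order to slow the search later. We rule this out by showing that all Lagrange multipliers are nonnegative along an optimal plan.

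## 5. Related Work

**Fixed Noise.** Probabilistic bisection is due to Horstein (1963) and Burnashev & Zigangirov (1974). Our sampling rule is its posterior-matching form (Shayevitz & Feder, 2011). Gu & Xu (2023) obtain their sharp additive formula by searching and then checking, as Yamamoto & Itoh (1979) do for channels with feedback. Allowing rare abstentions corresponds to the erasure decoding of Forney (1968).

**Monotonic Probabilities.** Karp & Kleinberg (2007) proved the order $\varepsilon^{-2}\ln n$ at constant confidence. The closest work is Gretta & Price (2024), whose bound holds for a hard budget without abstention. We take from them the idea of following a Bayesian search with a cheap search among the visited points. Cheshire et al. (2020) study minimax regret in monotone thresholding bandits. For a single coin, the time $L/E_0$ is the classical first-order solution to the problem of Kiefer & Weiss (1957).

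**Several Correct Answers.** For a fixed instance and $\delta\to0$, the sample complexity is governed by the answer that is easiest to verify (Degenne & Koolen, 2019; Garivier & Kaufmann, 2021). These works also use the change of measure on events that appears in Appendix C. Choosing the candidate according to the evidence already gathered appears in Garivier & Kaufmann (2021) and Jourdan & Degenne (2022). In their regime, locating that candidate has negligible cost.

## 6. Conclusion

We determined the leading constant of monotone noisy binary search for all joint scalings of $n$ and $\delta\to0$, when the budget must hold with probability $1-o(1)$.

For the expected number of flips, our result is exact only when one of $\ln n$ and $\ln(1/\delta)$ dominates. In between, it is tight within 5% for small $\varepsilon$, and the exact constant remains open. We have not treated hard budgets without abstention, nor optimized lower-order terms.

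## A. Outline and Preliminaries

Appendix B proves Lemma 2.1 and reduces the theorems to fixed rates. Appendix C proves the lower bounds. Appendix D proves Lemmas 3.1 and 3.2, and Appendix E proves Theorem 4.1.

Let $\theta(x)=\ln\frac x{1-x}$ and $D=\theta(\tau_+)-\theta(\tau_-)$. For $0<a<b<1$,
$$\partial_qI=d(b,m)-d(a,m),\qquad\partial_aI=-q^-(\theta(m)-\theta(a)),\qquad\partial_bI=q^+(\theta(b)-\theta(m)).$$
All three derivatives vanish at $a=b$. We use the following facts.

**(P1)** $I$ is $C^1$ on $[0,1]\times(0,1)^2$, nonincreasing in $a$ and nondecreasing in $b$. It is $D$-Lipschitz in each of $a,b$ on $[\tau_-,\tau_+]$. It is convex in $(a,b)$, because mutual information is convex in the channel and the junction with $0$ is $C^1$.

**(P2)** Since $l$ is concave and $r$ is convex, $F$ is convex and nonincreasing in $(y,z)$. It is $C^1$ for $y,z>0$, because it vanishes near the kinks of $l$ and $r$. When $l=l(y)<r=r(z)$, we have $\partial_yF=-q^-\kappa^-$ and $\partial_zF=-q^+\kappa^+$, with
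$$\kappa^-=\frac{\theta(m)-\theta(l)}{\theta(l)-\theta(\tau_-)},\qquad\kappa^+=\frac{\theta(r)-\theta(m)}{\theta(\tau_+)-\theta(r)} .\tag{3}$$

**(P3)** Along a control, $l(y_q^-)$ and $r(y_q^+)$ are monotone with values in $[0,1]$. By (P1), the oscillations of the integrand of $R$ over disjoint intervals on which $q$ is constant sum to at most $2D$.

**(P4)** For $a\le b$,
$$(u+v)\,I\big(\tfrac v{u+v};a,b\big)=\min_{m\in[a,b]}\,[u\,d(a,m)+v\,d(b,m)].$$
This is nondecreasing in $u,v\ge0$. We read it as $0$ when $u=v=0$.

## B. Proofs Related to the Characteristic Time

### B.1 Proof of Lemma 2.1

**(a)** Monotonicity and $R\le C$ follow from (P2). A constant control achieving $C$ gives $R(0^+)=C$ by dominated convergence.

If $E\ge E_0$, then $l(y_q^-)\ge c_0\ge r(y_q^+)$, so $R(E)=0$. If $E<E_0$, the control $\frac12$ has a positive integrand near $s=1$. The statements on $T^\star$ follow from (1).

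**(b)** Every control has $y_q^-y_q^+=E^2/s$, and $F(\frac12;y,y)=\psi(y)$. It therefore suffices to show that $F(q;y,z)\le\psi(\sqrt{yz})$ for $y,z>0$. Assume $q\in(0,1)$ and $l=l(y)<r=r(z)$, since otherwise $F=0$. Let $w=(\theta(r)-\theta(l))/2$.

Consider $2\times2$ probability tables $(P_{ab})$ with fixed marginals and log odds ratio $t$. With respect to $P_{11}$, the mutual information has derivative $t$, and $t$ has derivative $\sum1/P_{ab}$. Let $G_0=\sqrt{P_{00}P_{11}}$ and $G_1=\sqrt{P_{01}P_{10}}$. The AM–GM inequality gives
$$\sum\frac1{P_{ab}}=\Big(\sum P_{ab}\Big)\Big(\sum\frac1{P_{ab}}\Big)\ge4(G_0+G_1)\Big(\frac1{G_0}+\frac1{G_1}\Big)=16\cosh^2\frac t4 .$$
Integrating from the product table, where $t=0$, yields
$$I(q;l,r)\le\int_0^{2w}\frac{t\,dt}{16\cosh^2(t/4)}=d\big(\theta^{-1}(-w),\tfrac12\big).$$

Next, let
$$G(t)=d(\theta^{-1}(t),\tau_-)=\int_{\theta(\tau_-)}^t\frac{v-\theta(\tau_-)}{4\cosh^2(v/2)}\,dv .$$
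A running integral of a log-concave function is log-concave (Prékopa, 1973), so $G$ is log-concave for $t>\theta(\tau_-)$. We have $y=G(\theta(l))$ and, by symmetry, $z=G(-\theta(r))$. Hence $G(-w)\ge\sqrt{yz}$, that is, $l(\sqrt{yz})\le\theta^{-1}(-w)<\frac12$. The claim follows.

**(c)** On $[\tau_-,\tau_+]^2$, the divergence $d(x,x')$ is within a factor $\chi=1+O(\varepsilon)$ of $C_0(x-x')^2/\varepsilon^2$. We take $\chi>1$. With $F_0(q;y,z)=q(1-q)(2\sqrt{C_0}-\sqrt y-\sqrt z)_+^2$, this gives
$$\chi^{-1}F_0(q;\chi y,\chi z)\le F(q;y,z)\le\chi F_0(q;y/\chi,z/\chi).\tag{4}$$
For $F_0$, the control $\frac12$ is optimal by AM–GM. With $u=\sqrt{E/C_0}$, its value is
$$R_0(E)=C_0\int_0^1(1-us^{-1/4})_+^2\,ds=C_0(1-u)_+^3(1+u/3).$$
Thus $\chi^{-1}R_0(\chi E)\le R(E)\le\chi R_0(E/\chi)$. So $T^\star$ is within a factor $\chi$ of the time $T_0$ that (1) associates with $R_0$, which is the stated expression. ∎

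### B.2 Reduction to Fixed Rates

It suffices to prove each theorem along a subsequence of an arbitrary sequence of pairs $(n,\delta)$ with $\delta\to0$. Let $T$ be a constant multiple of $T^\star$. Then $T\to\infty$, and we may assume that $L/T\to\bar E$ and $\ln n/T\to\bar\rho$. These limits are finite and not both zero.

**Lemma B.1.**

(i) *If $T=\lambda T^\star$ with $\lambda>1$, there is $E>\bar E$ with $R(E)>\bar\rho$.*

(ii) *If $T\le\lambda T^\star$ with $\lambda<1$, and $\bar E,\bar\rho>0$, there is $E\in(0,\bar E)$ with $R(E)<\bar\rho$. This also holds for any nonnegative nonincreasing function in place of $R$, with its own time (1).*

*Proof.* The map $T\mapsto TR(L/T)$ is nondecreasing.

(i) We have $R(\sqrt\lambda L/T)\ge\sqrt\lambda\ln n/T>0$. If $\bar E>0$, any $E\in(\bar E,\sqrt\lambda\bar E)$ works. If $\bar E=0$, then $\bar\rho=C/\lambda$ and any small $E$ works.

(ii) We have $R(\sqrt\lambda L/T)<\sqrt\lambda\ln n/T$, so any $E\in(\sqrt\lambda\bar E,\bar E)$ works. ∎

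## C. Proofs of the Lower Bounds

Throughout this appendix, the strategy is $\delta$-correct and is interrupted after at most $T$ flips. Its internal randomness is included in the filtration.

### C.1 Nested Instances

**Lemma C.1.** *Let $p,p'\in[\tau_-,\tau_+]^n$. Let $\mathcal A$ be an event determined at a stopping time. Suppose that on $\mathcal A$, the coins $i_t$ flipped up to that time satisfy $\sum_td(p_{i_t},p'_{i_t})\le x$. Then*
$$\mathbb P_p(\mathcal A)\le e^{x+T^{2/3}}\,\mathbb P_{p'}(\mathcal A)+e^{-2T^{1/3}/D^2}.$$

*Proof.* The log-likelihood ratio minus $\sum_td(p_{i_t},p'_{i_t})$ is a $\mathbb P_p$-martingale whose increments have range at most $D$. By the Azuma–Hoeffding inequality, it exceeds $T^{2/3}$ at the stopping time with probability at most $e^{-2T^{1/3}/D^2}$. Change measure on the complement. ∎

**Levels.** Take nondecreasing nonnegative sequences $(y_j^\pm)_{0\le j<K}$. Set $l_j=l(y_j^-)$ and $r_j=r(y_j^+)$ as long as $l(y_j^-)<r(y_j^+)$. From the first index $j_0$ at which this fails, set $l_j=r_j=\max(r(y_{j_0}^+),l_{j_0-1})$, with $l_{-1}=\tau_-$. Then the intervals $[l_j,r_j]$ are nested, and
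$$d(l_j,\tau_-)\le y_j^-,\qquad d(r_j,\tau_+)\le y_j^+,\qquad I(q;l_j,r_j)=F(q;y_j^-,y_j^+).$$

**Blocks.** Take positive integers $k_0,\dots,k_{K-1}$ with product at most $n$, and let $S_0=\{1,\dots,\prod_jk_j\}$. Split $S_j$ into $k_j$ equal consecutive blocks and choose $S_{j+1}$ uniformly among them.

Coins of $S_j$ to the left of $S_{j+1}$ get bias $l_j$, and those to its right get $r_j$. The coin in $S_K$ gets $l_{K-1}$, and coins outside $S_0$ get $r_0$. This instance is monotone.

**Stages.** A block is *touched* when one of its coins is flipped, or when it contains $i$ or $i+1$ for the returned answer $i$. We regard $S_0$ as touched from the start. Let $J$ be the index of the deepest block touched.

*Stage $j$* consists of the flips from the first touch of $S_j$ up to, but excluding, the first touch of $S_{j+1}$. Let $N_j^-$ and $N_j^+$ count those to the left and right of $S_{j+1}$, and let $N_j=N_j^-+N_j^+$.

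**Lemma C.2.** *For fixed $K$, the following hold with probability $1-o(1)$ as $T\to\infty$, uniformly over the construction and the strategy.*

(a) *For all $j<J$, $\;N_j\,F(N_j^+/N_j;y_j^-,y_j^+)\ge\ln k_j-2T^{2/3}$.*

(b) *If an answer is returned and $J<K$, then $\max_\pm\sum_{j\le J}N_j^\pm y_j^\pm\ge L-2T^{2/3}$.*

*Proof.* (a) Fix $j$ and a pair of counts $(u,v)$ that violates the inequality. Let $m$ attain the minimum in (P4) for $(l_j,r_j)$. Let $p'$ give bias $m$ to all of $S_j$ and agree with $p$ elsewhere.

Given the blocks, apply Lemma C.1 just before the first touch of $S_{j+1}$, to the event that this touch occurs with stage counts $(u,v)$. The divergence sum is less than $\ln k_j-2T^{2/3}$. Since $p'$ does not depend on the choice of $S_{j+1}$, that block is touched under $p'$ with average probability at most $(T+2)/k_j$. The event therefore has probability at most $(T+2)e^{-T^{2/3}}+e^{-2T^{1/3}/D^2}$. Sum over the at most $K(T+1)^2$ choices of $(j,u,v)$.

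(b) Fix the value of $J<K$. Both $i$ and $i+1$ lie on the same side of $S_{J+1}$, say the right. Let $p'$ raise all coins to the right of $S_{J+1}$ to $\tau_+$. This instance is monotone, and the answer is incorrect for it.

A flip of stage $j\le J$ on a modified coin is counted by $N_j^+$ and has bias at least $r_j$. So the divergence sum is at most $\sum_{j\le J}N_j^+y_j^+$. By Lemma C.1, a violation has probability at most $e^{-T^{2/3}}+e^{-2T^{1/3}/D^2}$. The left side is symmetric, and there are $2K$ cases in all. ∎

### C.2 Extreme Regimes

Let $T=(1-\gamma)T^\star$.

Suppose $L=o(\ln n)$, so that $T\sim(1-\gamma)\ln n/C$. Take $K=1$, $k_0=n$ and $y_0^\pm=0$. By Lemma C.2(a), $J=0$ with probability $1-o(1)$, and in that case every answer is incorrect. So the strategy stops within $T$ flips with probability at most $\delta+o(1)$.

Suppose $\ln n=o(L)$, so that $T\sim(1-\gamma)L/E_0$. Give every coin bias $c_0$. All answers $i\ge1$ are incorrect when every bias is $\tau_+$, and the answer $0$ is incorrect when every bias is $\tau_-$. By Lemma C.1,
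$$\mathbb P(N\le T)\le2\delta e^{E_0T+T^{2/3}}+o(1)\to0 .$$

This proves Theorem 2.3(a). It also proves Theorems 2.2 and 2.3(b) in these two regimes. From now on, $\bar E,\bar\rho>0$.

### C.3 Proof of Theorem 2.2

Let $T=(1-\gamma/2)T^\star$, and interrupt the strategy after $(1-\gamma)T^\star\le(1-\gamma/2)T$ flips. By Lemma B.1, fix $E\in(0,\bar E)$ with $R(E)<\bar\rho$. Choose integers $K\ge2$ and $H$ with
$$\frac{R(E)+2D/\sqrt K}{K-\sqrt K}<\frac{\bar\rho}K,\qquad H>\frac{4K}\gamma,\tag{5}$$
and let $k_j=\lfloor n^{1/K}\rfloor$.

**Step 1. A finite family of level sequences.** A *schedule* is a vector $\sigma=(\sigma_j^\pm)_{j<K}$ of nonnegative multiples of $1/H$ with sum less than $1$. It defines a nested instance through
$$s_0=1,\quad s_{j+1}=s_j-\sigma_j^--\sigma_j^+,\qquad y_0^\pm=E,\quad s_{j+1}y_{j+1}^\pm=(s_j-\sigma_j^\pm)\,y_j^\pm .$$
The sequences $y_j^\pm$ are nondecreasing. By telescoping,
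$$\sum_{j<K}\sigma_j^\pm y_j^\pm\le E.\tag{6}$$

**Step 2. One schedule predicts the strategy.** Let $\hat\sigma_j^\pm=\lceil HN_j^\pm/T\rceil/H$. By (5), $\hat\sigma$ is always a schedule.

Couple the runs for all schedules by using the same blocks, the same internal randomness and the same uniform variable for the $t$-th flip. Until $S_{j+1}$ is touched, the run only sees levels of index at most $j$, and these depend only on $\sigma_0,\dots,\sigma_{j-1}$. So $\hat\sigma_j$ depends on $\sigma$ only through those coordinates.

By induction on $j$, exactly one schedule satisfies $\hat\sigma=\sigma$ for each realization. Hence some fixed $\sigma$ has $\mathbb P_\sigma(\hat\sigma=\sigma)\ge H^{-2K}$. We work with this $\sigma$.

**Step 3. The search does not finish.** Let $u_j=s_j-s_{j+1}$ and $q_j=\sigma_j^+/u_j$, with $q_j=0$ if $u_j=0$. Let $q$ be the control equal to $q_j$ on $(s_{j+1},s_j]$ and to $0$ on $(0,s_K]$. By weighted AM–GM,
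$$\frac{s_j-\sigma_j^\pm}{s_{j+1}}=\frac{q_j^\mp s_j+q_j^\pm s_{j+1}}{s_{j+1}}\ge\Big(\frac{s_j}{s_{j+1}}\Big)^{q_j^\mp},$$
so $y_j^\pm\ge y_q^\pm(s_j)$.

At least $K-\sqrt K$ indices have $u_j\le1/\sqrt K$. By (P2) and (P3), the sum of $u_jF(q_j;y_j^-,y_j^+)$ over these indices is at most $R(E)+2D/\sqrt K$. One such term is therefore at most the left side of the first inequality in (5).

On $\{\hat\sigma=\sigma\}$ we have $N_j^\pm\le T\sigma_j^\pm$, while $\ln k_j/T\to\bar\rho/K$. By (P4), the inequality in Lemma C.2(a) fails at that index for large $T$. So $J<K$ on this event, outside a set of probability $o(1)$.

**Step 4. No answer is returned.** On the same event, (6) gives $\sum_jN_j^\pm y_j^\pm\le ET<L-2T^{2/3}$ for large $T$. By Lemma C.2(b), the strategy is interrupted with probability at least $H^{-2K}-o(1)$. The same bound holds for some fixed choice of the blocks. ∎

### C.4 Proof of Theorem 2.3(b)

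We use $\chi$, $R_0$ and $T_0$ from Appendix B.1, and let $T=T^\star/\chi^3$. The function $E\mapsto\chi R_0(E/\chi)$ has time $T_0/\chi\ge\chi T$. So Lemma B.1 gives $E\in(0,\bar E)$ such that
$$\varphi(s)=\chi\big(\sqrt{C_0}-\sqrt{E/\chi}\,s^{-1/4}\big)_+^2\qquad\text{satisfies}\qquad\int_0^1\varphi<\bar\rho .$$

**Instance.** Let $s_j=1-j/K$. Choose $K$ and $\zeta>0$ such that $\varphi(1/K)=0$ and $\sum_{j<K}(\varphi(s_j)/K+\zeta)<\bar\rho$. Use the nested instance with
$$y_j^\pm=y_j=E/\sqrt{s_j},\qquad k_j=\big\lceil e^{T(\varphi(s_j)/K+\zeta)}\big\rceil .$$

**Cost of stopping in stage $J$.** Suppose that the strategy stops within $T$ flips and that the event of Lemma C.2 holds. Write $q_j=N_j^+/N_j$. By (4), $F(q;y_j,y_j)\le4q(1-q)\varphi(s_j)$. For large $T$, Lemma C.2(a) therefore gives, for every $j<J$,
$$\varphi(s_j)>0\qquad\text{and}\qquad4q_j(1-q_j)N_j\ge T/K .$$
In particular $J<K$. By Lemma C.2(b) and symmetry, we may assume that $\sum_{j\le J}N_j^+y_j\ge ET$. With $x_j=y_j/y_J=\sqrt{s_J/s_j}$,
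$$\frac NT\ge\frac E{y_J}+\sum_{j<J}\frac{N_j}T(1-q_jx_j)\ge\sqrt{s_J}+\frac1K\sum_{j<J}\frac{1-q_jx_j}{4q_j(1-q_j)} .$$
By Cauchy–Schwarz,
$$\frac{1-qx}{4q(1-q)}=\frac14\Big(\frac1q+\frac{1-x}{1-q}\Big)\ge\frac{(1+\sqrt{1-x})^2}4=1-\frac x2-\frac{(1-\sqrt{1-x})^2}4 .$$
At $x=\sqrt{s_J/s}$ this bound increases with $s$, so the sum dominates the corresponding integral over $[s_J,1]$. Also $\sqrt{s_J}+\int_{s_J}^1(1-x/2)\,ds=1$.

Substitute $w=\sqrt{1-x}$ and write $s_J=(1-v^2)^2$ with $v\in[0,1)$. We obtain
$$1-\frac NT\le s_J\int_0^v\frac{w\,dw}{(1-w)(1+w)^3}=\frac{(1-v^2)^2}4\Big(\operatorname{artanh}v-\frac v{(1+v)^2}\Big)\le\frac{v^2(1-v)(3-v-v^2)}6 ,$$
using $\operatorname{artanh}v\le v+v^3/(3(1-v^2))$.

The last polynomial is log-concave on $(0,1)$. Its logarithmic derivative is positive at $0.55$ and lies in $(-\frac14,0)$ at $0.6$, where the polynomial equals $0.04896$. Its maximum is thus at most $0.04896\,e^{1/80}<0.0496$.

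Hence $N\ge0.9504\,T^\star/\chi^3$ with probability $1-o(1)$. This proves the claim once $\chi$ is close enough to $1$. ∎

## D. Proofs for Section 3

### D.1 Proof of Lemma 3.1

Let $x_+=\min\{x:p(x)\ge\tau_+\}$. For $\beta\le\tau_+$, the mean of $\mathrm B_\beta(Y)/\mathrm B_{\tau_+}(Y)$ is nonincreasing in the bias of $Y$ and equals $1$ at bias $\tau_+$. So $e^{Z^+(x_+)}$ is a nonnegative supermartingale started at $1$.

If a certified point has $p(\hat x)\ge\tau_+$, then $x_+\le\hat x$, hence $Z^+(x_+)\ge\Lambda$. This has probability at most $e^{-\Lambda}$. The other side is symmetric. ∎

### D.2 Proof of Lemma 3.2

**Step 1. Choice of the plan.** For $q\in[0,1]^{K-1}$, equality holds in all of (2) for the nondecreasing sequences
$$h_{-1}^\pm=E,\qquad h_j^\pm=\frac{K_j}{K_{j+1}+q_j^\pm}\,h_{j-1}^\pm .$$
Let $V(q)=\sum_jF(q_j;h_j^-,h_j^+)$. Our plan is a maximizer of $V$.

To bound the maximum, take a control $\bar q$ whose value is at least $R(E)-\eta/2$. Take $K$ such that $\bar q$ is constant, equal to $\bar q_j$, on each interval $(K_{j+1}/K,K_j/K]$. By weighted AM–GM,
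$$\frac{K_j}{K_{j+1}+\bar q_j^\pm}\le\Big(\frac{K_j}{K_{j+1}}\Big)^{\bar q_j^\mp}.$$
So the sequences associated with $\bar q$ satisfy $h_j^\pm\le y_{\bar q}^\pm(K_{j+1}/K)$. By (P3), and dropping the last interval,
$$\max V\ge K(R(E)-\eta/2)-2D-C .$$
This is at least $K(R(E)-\eta)$ for large $K$.

**Step 2. Multipliers.** At the maximizer, let $l_j=l(h_j^-)$, $r_j=r(h_j^+)$ and $m_j=q_j^-l_j+q_j^+r_j$. Call $j$ *active* if $l_j<r_j$. The active indices form an initial segment. Define $\kappa_j^\pm\ge0$ by (3) for active $j$, and as $0$ otherwise. Set
$$\mu_{K-1}^\pm=0,\qquad\mu_j^\pm=\frac{q_j^\pm\kappa_j^\pm+K_{j+1}\mu_{j+1}^\pm}{q_j^\pm+K_{j+1}} .$$
Comparing coefficients shows that, for either sign and any vector $x$,
$$\sum_j(\mu_j^\pm-\mu_{j+1}^\pm)\Big(\sum_{i\le j}q_i^\pm x_i+K_{j+1}x_j\Big)=\sum_jq_j^\pm\kappa_j^\pm x_j .\tag{7}$$

Differentiate the equalities in (2) with respect to $q_j^\pm$, and apply (7) to $x=\partial h^\pm/\partial q_j^\pm$. This gives $-\sum_iq_i^\pm\kappa_i^\pm x_i=\mu_j^\pm h_j^\pm$. Hence, for active $j$,
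$$\frac{\partial V}{\partial q_j}=P_j^+-P_j^-,\qquad P_j^+=d(r_j,m_j)+\mu_j^+h_j^+,\qquad P_j^-=d(l_j,m_j)+\mu_j^-h_j^- .$$

**Step 3. The weights in (7) are nonnegative.** We show by backward induction that $\kappa_j^\pm\ge\mu_{j+1}^\pm$ for both signs. This implies $\mu_{j+1}^\pm\le\mu_j^\pm\le\kappa_j^\pm$. The case $j=K-2$ is clear.

Suppose the claim holds at $j+1$ and that $\kappa_j^+<\mu_{j+1}^+$. The other sign is symmetric.

Then $\kappa_{j+1}^+>\kappa_j^+\ge0$. So $j+1$ and $j$ are active, and $q_{j+1}<1$. In (3), $\kappa^+$ increases with $r$ and decreases with $m$. Since $r_j\ge r_{j+1}$, we must have $m_j>m_{j+1}\ge l_j$, and so $q_j>0$. Optimality of the plan now gives
$$P_j^+\ge P_j^-\qquad\text{and}\qquad P_{j+1}^-\ge P_{j+1}^+ .\tag{8}$$

*Right side.* The function $z\mapsto d(r(z),m)\mathbf 1\{r(z)\ge m\}$ is convex in $z$ and nonincreasing in $m$. Its tangent at $z=h_j^+$, for $m=m_j$, gives
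$$d(r_{j+1},m_{j+1})\ge d(r_j,m_j)-\kappa_j^+(h_{j+1}^+-h_j^+).$$
Both $\kappa_j^+$ and $\mu_j^+$ are at most $\mu_{j+1}^+$. Hence $P_{j+1}^+\ge P_j^+$.

*Left side.* From $m_j>m_{j+1}$ and $l_j\le l_{j+1}$ we get $\kappa_j^-\ge\kappa_{j+1}^-\ge\mu_{j+1}^-$, and so $\mu_j^-\ge\mu_{j+1}^-$. Convexity of $y\mapsto d(l(y),m_{j+1})\mathbf 1\{l(y)\le m_{j+1}\}$ gives
$$d(l_j,m_j)>d(l_j,m_{j+1})\ge d(l_{j+1},m_{j+1})+\kappa_{j+1}^-(h_{j+1}^--h_j^-).$$
Hence $P_j^->P_{j+1}^-$.

Together with (8), this yields $P_j^+\ge P_j^->P_{j+1}^-\ge P_{j+1}^+\ge P_j^+$, a contradiction.

**Step 4. Conclusion.** Let $g$ satisfy (2), and apply (7) to $x=g^\pm-h^\pm$. The brackets are nonpositive and the weights are nonnegative, so $\sum_jq_j^\pm\kappa_j^\pm(g_j^\pm-h_j^\pm)\le0$. By convexity of $F$,
$$\sum_jF(q_j;g_j^-,g_j^+)\ge V(q)-\sum_\pm\sum_jq_j^\pm\kappa_j^\pm(g_j^\pm-h_j^\pm)\ge V(q).\qquad∎$$

## E. Proof of Theorem 4.1

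Let $T=(1+\gamma/2)T^\star$. By Lemma B.1, fix $\bar E<E'<E$ with $R(E)>\bar\rho$. In particular $E<E_0$. The constant $\eta$ will be chosen small, after which $K$ is fixed and $T\to\infty$. Constants in $O(\cdot)$ depend only on $\tau$ and $\varepsilon$.

One run uses at most $T+O(K\sqrt M\ln M)=(1+o(1))T$ flips. By Lemma 3.1, it errs with probability at most $2e^{-E'T}$.

We will show that it abstains with probability $o(1)$, uniformly over instances. With restarts, the total error probability is then at most $4e^{-E'T}\le\delta$, and the number of runs is geometric with mean $1+o(1)$. This gives the theorem.

**Step 1. Invariants.** The interval $[a_j,b_j]$ always meets $W_j$. This holds for $j=0$. If it holds at $j$ and the algorithm does not confirm, then
$$a_j<\min W_j-\eta,\qquad b_j>\max W_j+\eta .\tag{9}$$
So $g_j^\pm\le y_j^\pm$, which gives $y_{j+1}^\pm\ge y_j^\pm$ and $W_{j+1}\subseteq W_j$. Thus $a_j<c<b_j$. The locating step is therefore well defined and restores the invariant.

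By Hoeffding's inequality, with probability $1-o(1)$ all locating estimates are accurate to $\omega$, and the mean of the confirmation responses is within $\eta$ of $p(\hat x)$. When the estimates are accurate, (9) implies
$$\Delta_j\ge p(B_j)-p(A_j)\ge\eta .\tag{10}$$

Call a completed phase $j$ *stable* if $p(A_{j+1})\le p(A_j)+\omega$ and $p(B_{j+1})\ge p(B_j)-\omega$. The brackets are nested, so at most $1/\omega\le\eta K$ phases are unstable.

**Step 2. Counts in a stable phase.** Condition on the past at the start of the search in phase $j$, with accurate estimates. Fix $\xi$ such that $p(\xi)=(p(A_j)+p(B_j))/2$. Call a query *left* if it is smaller than $\xi$, and *right* otherwise. Define
$$\Sigma_0=\sum_t(Y_t-\tilde m),\qquad\Sigma_-=\sum_{\text{left}}(Y_t-\tilde a),\qquad\Sigma_+=\sum_{\text{right}}(Y_t-\tilde b),$$
and let $\mathcal D$ be the event that one of them exceeds $\eta^2M$ in absolute value.

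First consider an ideal model in which left responses have bias $\tilde a$ and right responses have bias $\tilde b$. If the position of $\xi$ within the support of $f$ were uniform, $f$ would be its exact posterior. The responses would then be i.i.d. Bernoulli$(\tilde m)$. Since $\Sigma_\pm$ are martingales given $\xi$, the event $\mathcal D$ would have probability at most $6e^{-2\eta^4M}$.

The shift $U$ gives the relative position of $\xi$ a density at most twice the uniform one. So $\mathcal D$ has probability at most $12e^{-2\eta^4M}$ in the ideal model.

Now let $\mathcal G$ be the event that all left queries have bias within $2\omega$ of $a_j$,and all right queries have bias within $2\omega$ of $b_j$. On $\mathcal G$, the likelihood ratio of the true model to the ideal one is at most $(1-4\omega)^{-M}$. Therefore, for small $\eta$,
$$\mathbb P(\mathcal D\cap\mathcal G)\le12\,(1-4\eta^5)^{-M}e^{-2\eta^4M}\to0 .$$
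We now work on the event, of probability $1-o(1)$, that all estimates are accurate and $\mathcal D\cap\mathcal G$ occurs in no phase.

In a stable phase, (10) gives $A_{j+1}<\xi<B_{j+1}$. So the left queries lie in $[A_j,A_{j+1}]$, the right queries lie in $[B_{j+1},B_j]$, and $\mathcal G$ holds. If $M^+$ is the number of right queries, then
$$(M^+-q_jM)(\tilde b-\tilde a)=\Sigma_0-\Sigma_--\Sigma_+,\qquad\tilde b-\tilde a\ge\eta .$$
Hence $|M^+-q_jM|\le3\eta M$. For each $Y\in\{0,1\}$, the numbers of left and right queries with response $Y$ are thus
$$M\big(q_j^-\mathrm B_{a_j}(Y)+O(\eta)\big)\qquad\text{and}\qquad M\big(q_j^+\mathrm B_{b_j}(Y)+O(\eta)\big).\tag{11}$$

**Step 3. The bracket shrinks.** The final density $f$ is constant on $(A_{j+1},B_{j+1})$, where it equals $1/(2\Delta_j)$ times the product of the updates at $\xi$. Each update has logarithm $O(\ln\frac1\eta)$, and $f$ has mass $1$. By (11), in a stable phase,
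$$\ln\frac{2\Delta_j}{\Delta_{j+1}}\ge M\Big(I(q_j;\tilde a,\tilde b)-O\big(\eta\ln\tfrac1\eta\big)\Big)\ge M\Big(F(q_j;g_j^-,g_j^+)-O\big(\eta\ln\tfrac1\eta\big)\Big).\tag{12}$$
The second inequality follows from (P1), after projecting $\tilde a$ and $\tilde b$ onto $[\tau_-,\tau_+]$.

**Step 4. The confirmation is reached.** The credit update gives
$$\sum_{i<j}q_i^\pm g_i^\pm+K_jy_j^\pm=KE.\tag{13}$$
Suppose the algorithm abstains in the credit step of phase $j$. Since $g_i^\pm\le y_i^\pm$ and $q_i^\pm+K_{i+1}\le K_i$, identity (13) implies (2) up to index $j$.

If $j<K-2$, then $W_{j+1}=\emptyset$. In that case set $g_i^\pm=y_{j+1}^\pm$ for $i>j$. By (13) at $j+1$, this extension satisfies (2), and $F$ vanishes on it.

In both cases, Lemma 3.2 gives $\sum_{i\le j}F(q_i;g_i^-,g_i^+)\ge K(R(E)-\eta)$. Sum (12) over the stable phases $i<j$. At most $\eta K+1$ terms are omitted, each at most $C$, and brackets never grow. Using (10), we get
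$$\ln\frac{n+1}\eta\ge\ln\frac{\Delta_0}{\Delta_j}\ge T\Big(R(E)-O\big(\eta\ln\tfrac1\eta\big)\Big)-O(K).$$
For small $\eta$ and large $T$, this contradicts $\bar\rho<R(E)$.

**Step 5. The certificate holds.** Suppose the algorithm confirms in phase $j$, and take $x\le\hat x$. Each term of $Z^+$ is bounded by $D$ in absolute value. As an affine function of the response, it is nonincreasing and takes the value $d(\beta,\tau_+)$ at the bet $\beta$. It is identically zero when $\beta=\tau_+$. We bound the contributions to $Z^+(x)$ in turn.

- The right queries of a stable phase $i$ lie at or beyond $B_{i+1}\ge\hat x$, so they are all counted. By (11), they contribute at least $M(q_i^+g_i^+-O(\eta))$.
- The left queries of a stable phase $i$ contribute at least $-O(\eta M)$ if they are all counted, because $a_i\le\beta$. They are counted only in part for at most one phase, the one with $A_i<x\le A_{i+1}$.
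- That phase and the unstable phases contain at most $2\eta T$ search queries. Their contributions, and their credits $Mq_i^+g_i^+$, total $O(\eta T)$ in absolute value.
- Since $w\in W_j$, we have $d(w,\tau_+)\ge y_j^+$. The confirmation therefore contributes at least $K_jM(y_j^+-O(\eta))$.

By (13), $Z^+(x)\ge MKE-O(\eta T)$, which is at least $E'T$ for small $\eta$ and large $T$. The argument for $Z^-$ is symmetric. So $\hat x$ is certified, and the run abstains with probability $o(1)$. ∎
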